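# AVERAGE-CASE OPTIMALITY OF THE SHORTEST PATH FOR THE INTEGRATED PATH AND BIN PACKING PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The integrated path and bin packing problem asks for a path between two given vertices whose arcs fit into the fewest unit bins. We ask how good the shortest path is when the graph is arbitrary and the arc lengths are independent, each uniform on a known interval $(0,c_a]\subseteq(0,b]$. For fixed $b<2/3$, a randomized polynomial time packing of the shortest path is an exactly optimal solution, with probability tending to one as the path length grows. For every $b>2/3$, there are graphs on which the shortest path is long and is suboptimal with probability bounded away from zero. On all graphs, we achieve expected additive error $O(1)$ for fixed $b<1$, and $O(1+\sqrt{\mathbb E\ell})$ for $b=1$, where $\ell$ is the length of the shortest path. The last bound is tight for the shortest path.

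**Mathematics Subject Classification.** 68W40, 68Q87, 90C27.

**Keywords.** Bin packing, shortest path, average-case analysis, phase transition.

## 1. Introduction

When a damaged network is repaired, the choice of a route determines the material that has to be shipped. Li and Sun [10] modelled this as the integrated path and bin packing (IPBP) problem: select a $u$–$v$ path of length at most $L$, and pack its arcs into as few unit bins as possible. They gave a $\frac32$-approximation algorithm, and an asymptotic approximation scheme with running time $|A|^{O(1/\epsilon^2)}$, where $A$ is the arc set.

Both algorithms compare many candidate paths, and in the worst case the shortest one is indeed a poor choice. A route of $2k$ arcs of length slightly above $1/2$ is shorter than a route of $2k+1$ arcs of length $1/2$, but needs almost twice as many bins. Can a graph cause such a loss by its shape, if the lengths are random?

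When the graph is a single path, one obtains the classical average-case theory of bin packing. For $n$ independent items uniform on $(0,1]$, Knödel [9] and Lueker [12] showed that the optimal expected waste is $\Theta(\sqrt n)$. Karmarkar [8] and Loulou [11] treated non-increasing densities. For items uniform on $(0,b]$ with $b<1$, the optimal expected waste is $O(1)$, and First-Fit-Decreasing attains this order when $b\le 1/2$ [2, 3, 5]. In the worst case, additive error $O(\log \mathrm{OPT})$ is achievable [7], while a recent preprint [13] shows that constant additive error is NP-hard.

These average-case results concern independent items. The arcs of a shortest path are selected after the lengths are seen, so their lengths are biased and dependent. Their empirical distribution is a research topic even on lattices [1, 4], and on general graphs it may spread over arbitrarily many scales. We know of no earlier average-case analysis of the IPBP problem.

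In this paper, each arc $a$ has an independent length uniform on $(0,c_a]$, where $c_a\le b$ is part of the input. Let $\ell$ be the length of the shortest path, so that every solution needs at least $\lceil\ell\rceil$ bins. We pack the shortest path into $\mathcal A$ bins in randomized polynomial time, with the following guarantees on every graph. The constants depend only on $b$.

| Range | Guarantee | Theorem |
|---|---|---|
| $b<2/3$ | $\Pr(\ell\ge s\text{ and }\mathcal A>\lceil\ell\rceil)=O(s^{-1/3})$ | 4.3 |
| $b<1$ | $\mathbb E[\mathcal A-\ell]=O(1)$ | 4.2 |
| $b=1$ | $\mathbb E[\mathcal A-\ell]=O(1+\sqrt{\mathbb E\ell})$ | 5.1 |

Theorem 6.1 shows that the shortest path can be suboptimal with constant probability for every $b>2/3$, and by $\Omega(\sqrt\ell)$ bins for $b=1$. Thus $2/3$ is the threshold below which routing and packing can be done separately without loss.

Section 2 describes the distribution of the lengths on the shortest path. Section 3 develops a packing procedure for independent items. Sections 4 and 5 give the algorithms, Section 6 gives the lower bounds, and Section 7 concludes.

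## 2. Preliminaries

Let $D=(V,A)$ be a directed graph containing a $u$–$v$ path, with random lengths $l(a)$ as above. The shortest $u$–$v$ path $P$ is almost surely unique. Put $\ell=l(P)$, and let $\mathrm{BP}(P)$ be the least number of bins that hold its arcs. If $\ell>L$, the instance is infeasible. Otherwise,
$$\lceil\ell\rceil\le \mathrm{OPT}\le \mathrm{BP}(P)\le\mathcal A .$$
Our upper bounds compare $\mathcal A$ with $\ell$, so they do not involve $L$.

The *waste* of a packing is its total unused capacity. Running times count operations on real numbers and draws of uniform random numbers, and are polynomial in $|A|$ and $\log(1/\min_a l(a))$. An event depending on a size parameter $m$ holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(m^{-C})$ for every $C$.

A sequence $(\theta_i,x_i)_{i\le n}$ is an *adapted sample* if there is a filtration $(\mathcal F_i)$ such that $\theta_i$ is $\mathcal F_{i-1}$-measurable, $x_i$ is $\mathcal F_i$-measurable, and $x_i$ is uniform on $(0,\theta_i]$ given $\mathcal F_{i-1}$. We allow $\theta_i=0$, meaning that item $i$ is absent.

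The next lemma contains everything our upper bounds use about the graph. Conditioning on all arcs but one is standard in first-passage percolation, and the procedure in (ii) is one sweep of the Gibbs sampler.

**Lemma 2.1.** *Condition on $P=(a_1,\dots,a_n)$ and on the lengths of all other arcs, and put $x_i=l(a_i)$.*

*(i) Given the other coordinates, $x_i$ is uniform on an interval with left endpoint $0$.*

*(ii) With $n$ shortest path computations, one can generate numbers $\theta_i\le b$ such that $(\theta_i,x_i)_{i\le n}$ is an adapted sample.*

*Proof.* The law $\mu$ of $x$ is uniform on the set $\Omega$ of vectors in $\prod_i(0,c_{a_i}]$ for which $P$ is shortest. Changing the length of $a_i$ does not affect the comparison of $P$ with other paths through $a_i$. Hence the section of $\Omega$ through $z\in\Omega$ in direction $i$ is $(0,\theta_i(z)]$, where
$$\theta_i(z)=\min\Big\{c_{a_i},\ d_i(z)-\sum_{j\ne i}z_j\Big\}$$
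and $d_i(z)$ is the $u$–$v$ distance in $D-a_i$. This proves (i).

For (ii), put $z^n=x$. For $i=n,n-1,\dots,1$, let $\theta_i=\theta_i(z^i)$, and obtain $z^{i-1}$ from $z^i$ by redrawing coordinate $i$ uniformly from $(0,\theta_i]$. The kernel $T_i$ of this step is reversible with respect to $\mu$. Therefore the joint law of $z^0,\dots,z^n$ equals
$$\mu(dz^0)\,T_1(z^0,dz^1)\cdots T_n(z^{n-1},dz^n).$$
Since $\theta_i=\theta_i(z^{i-1})$ and the $i$-th coordinate of $z^i$ is $x_i$, we can take $\mathcal F_i=\sigma(z^0,\dots,z^i)$. □

We also need to know that $\ell$ is rarely very close to an integer. Let $Q=\sum_i x_i^2$.

**Lemma 2.2.** *For every $\lambda>0$, the event $E=\{\operatorname{dist}(\ell,\mathbb Z)\le\lambda Q/\ell\}$ has probability at most $32\lambda$.*

*Proof.* Condition as in Lemma 2.1, and fix all coordinates except $x_i$, which is then uniform on some $(0,\theta]$. Split this interval into pieces $(h,2h]$ with $h=\theta/2,\theta/4,\dots$.

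Consider one piece, and let $\ell_0,Q_0$ be the values of $\ell,Q$ at $x_i=h$. On the piece, $\ell\ge\ell_0$ and $Q_0\le Q\le4Q_0$. So the part of the piece on which $E$ holds has measure at most $8\lambda Q_0/\ell_0$, and
$$\int_h^{2h}\frac{x_i^2}{Q}\,\mathbf 1_E\,dx_i\le\frac{4h^2}{Q_0}\cdot\frac{8\lambda Q_0}{\ell_0}\le32\lambda\int_h^{2h}\frac{x_i}{\ell}\,dx_i .$$
The last inequality holds because $x_i/\ell$ is non-decreasing in $x_i$. Thus $\mathbb E[\mathbf 1_E\,x_i^2/Q]\le32\lambda\,\mathbb E[x_i/\ell]$. Summing over $i$ proves the lemma. □

## 3. A packing procedure for independent items

This section shows how to pack independent uniform items with very little waste, while also filling any moderately short list of extra containers. The containers will later absorb the effects of dependence. Large items are grouped on intervals symmetric about $1/k$, an idea from the classical theory [8, 11]. Small items are processed from large to small, with later items filling earlier gaps, as in [2, 5]. We close each gap with three items.

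Throughout, $X,Y,Z$ denote independent samples of $m$ uniform points of $(0,1]$. We identify this interval with $\mathbb T=\mathbb R/\mathbb Z$ when convenient. Put $\eta=m^{-3/2}$ and $\kappa=10^{-3}$.

**Lemma 3.1.** *W.o.p., no interval of $\mathbb T$ of length $\eta$ contains more than $\log m$ points of $X$. For each $g\in\mathbb T$ and each set $J\subseteq\mathbb T$ of measure $|J|\ge m^{-1/8}$, w.o.p. the number of pairs $(x,y)\in X\times Y$ with $x\in J$ and $x+y\in[g-\eta,g]$ in $\mathbb T$ is $(1+o(1))m^2\eta|J|$. The estimates are uniform in $g$ and $J$.*

*Proof.* The first assertion fails with probability at most $m(m\eta)^{\lfloor\log m\rfloor}$. By the Chernoff bound, w.o.p. $|X\cap J|=(1\pm m^{-1/10})m|J|$. Fix $X$ with both properties. The number of pairs is then a sum, over $y\in Y$, of independent terms in $[0,\log m]$. Its mean is $m\eta|X\cap J|=\Omega(m^{3/8})$. Apply the Chernoff bound again, with relative error $m^{-1/10}$. □

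**Lemma 3.2.** *W.o.p., for every $g\in[\frac12,\frac52]$ and after the deletion of any at most $\kappa m$ points, some remaining triple in $X\times Y\times Z$ has its real sum in $[g-2\eta,g]$.*

*Proof.* Round $g$ down to a multiple $g'$ of $\eta$. There are only $O(m^{3/2})$ possible values, so we may fix $g'$. Call a triple suitable if its sum is in $[g'-\eta,g']$. By Lemma 3.1 with $J=\mathbb T$, w.o.p. each point lies in at most $2m^2\eta$ suitable triples.

Now let $J=[g'/3-\frac1{20},\,g'/3+\frac1{20}]$. For $x,z\in J$ and large $m$, we have $g'-x-z\in(0.06,0.94)$. So a triple with $x,z\in J$ is suitable as soon as it is suitable modulo $1$. W.o.p. at least $m/20$ points $z$ lie in $J$, and by Lemma 3.1 each of them is in at least $m^2\eta/20$ suitable triples. The deletions destroy at most $2\kappa m^3\eta<m^3\eta/400$ suitable triples. □

**Theorem 3.3** ([14, 15]). *Consider $3$-uniform hypergraphs in which every vertex has degree $(1+o(1))d$, every two vertices lie in $o(d)$ common edges, and $d\to\infty$. With probability $1-o(1)$, the random greedy matching covers a $1-o(1)$ fraction of the vertices.*

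**Lemma 3.4.** *Fix $\epsilon>0$, and let $k$ be $2$ or a fixed odd integer at least $3$. Take $M$ independent items uniform on a subinterval of $(0,1]$ with midpoint $1/k$. W.o.p., a randomized polynomial time procedure packs all but $\epsilon M$ of them, with waste $O(1)$ if $k=2$ and $O(M^{-1/2})$ if $k$ is odd.*

*Proof.* Rescale the interval to $(0,1]$. A group of $k$ items with rescaled sum $k/2-\delta$, where $\delta\ge0$, fits into a bin with waste at most $\delta$.

**Case 1.** $k=2$.

Divide $(0,1]$ into $r=\lceil\epsilon^2M/4\rceil$ equal cells. For $1\le i<r/2$, pair as many items of cell $i$ as possible with items of cell $r-i$. Each sum lies in $(1-2/r,1]$, so the total waste is at most $M/r=O(1)$.

The expected number of unpaired items is at most $\frac r2\sqrt{2M/r}+2M/r$, which is at most $\epsilon M/2$ for large $M$. Changing one item changes the number of unpaired items by at most $2$. The bounded differences inequality completes this case.

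**Case 2.** $k$ is odd.

Form $k$ samples of size $m=\lfloor M/k\rfloor$, three of which are $X,Y,Z$. Group the other samples in twos. Within each group, join the $i$-th smallest point of one sample to the $i$-th largest point of the other. Collecting the $i$-th pairs gives a bundle with sum $(k-3)/2+e_i$. By the Dvoretzky–Kiefer–Wolfowitz inequality, w.o.p. all $|e_i|\le\rho:=m^{-1/8}$.

Attach bundle $i$ to the $i$-th point $z_i$ of the unsorted sample $Z$, and put $z_i'=z_i+e_i\bmod 1$. Given the bundles, these points form a uniform sample $Z'$ independent of $X$ and $Y$.

Declare $(x,y,z')\in X\times Y\times Z'$ to be an edge if, in $\mathbb T$,
$$y-x\in[\tfrac12-\rho,\tfrac12+\rho]\qquad\text{and}\qquad x+y+z'\in[\tfrac12-\eta,\tfrac12].$$
This thickens a classical coupling of three uniform variables with constant sum [6].

By Lemma 3.1, w.o.p. two vertices lie in at most $\log m$ common edges, and every degree is $(1+o(1))2\rho m^2\eta=(2+o(1))m^{3/8}$. For vertices of $X$ and $Y$, the degree estimate is immediate. For a vertex $z'$, the second condition determines $y-x$ as $\frac12-z'-2x$ up to an error $\eta$. Its degree is therefore bounded below and above by the counts for two sets $J$ of measures $2\rho-2\eta$ and $2\rho+2\eta$.

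Run the random greedy algorithm $m$ times and keep the largest matching. By Theorem 3.3, w.o.p. it has $(1-o(1))m$ edges. Discard the edges in which $x$ is within $3\rho$ of $0$, $\frac12$ or $1$. W.o.p. there are $O(\rho m)$ of them.

In each remaining edge, $y$ is within $\rho$ of $x+\frac12$ if $x<\frac12$, and of $x-\frac12$ otherwise. Hence $\frac32-x-y\in(5\rho,1-5\rho)$. For some $\delta\in[0,\eta]$, the number $\frac32-x-y-e_i-\delta$ is congruent to $z_i$. It lies in $(0,1)$, so it equals $z_i$. The corresponding $k$ items thus have rescaled sum $k/2-\delta$. The total waste is at most $m\eta=m^{-1/2}$. □

For the rest of this section and for Section 4, fix $b<1$. We may assume $b\ge\frac12$. Put $t=\min\{(1-b)/2,\ \kappa/100\}$.

**Lemma 3.5.** *There is $\gamma\in(0,1)$, depending only on $b$, such that the following holds for each fixed $\beta\in(t/2,b]$. Take $N$ independent items uniform on $(0,\beta]$. W.o.p., for every list of at most $\gamma N$ containers with capacities in $[1-b,2]$, a randomized polynomial time procedure packs the items into these containers and additional unit bins, except for a remainder of total size at most $1$. The total waste in all the containers and bins is $O(1)$, and it is $O(N^{-1/2})$ if $b<2/3$.*

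*Proof.* **Large items.** Put $\beta_0=\beta$. While $\beta_i>t$, choose $k=2$ if $b\ge\frac23$ and $\beta_i>\frac12$. Otherwise, choose the least odd $k\ge3$ with $1/k<\beta_i$. Put $\beta_{i+1}=2/k-\beta_i$.

Since $\beta_{i+1}<1/k$, the value of $k$ increases at each step, and the process stops. Moreover:

- if $k=2$, then $\beta_{i+1}\ge1-b$;
- if $k=3$, then $\beta_{i+1}\ge\frac23-b$ when $b<\frac23$, and $\beta_{i+1}\ge\frac16$ otherwise;
- if $k\ge5$, then $\beta_i\le1/(k-2)$, so $\beta_{i+1}\ge\beta_i/5$.

The final value $\beta'$ therefore lies in $[t_0,t]$, where $t_0>0$ depends only on $b$. Put $\gamma=\kappa t_0^2/100$.

Apply Lemma 3.4 with $\epsilon=\gamma$ to the items in each interval $(\beta_{i+1},\beta_i]$. W.o.p. each interval contains $\Theta(N)$ items, so the waste is within the claimed bound. Put each item left over from this step into its own bin, and regard the free space as a container. We now have at most $2\gamma N$ containers, with capacities in $[1-b,2]$.

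**Closing a container.** Let $h_j=2^{-j}\beta'$, and let $j_0$ be the last index with $h_{j_0}\ge N^{-1/2}$. For $1\le j\le j_0$, *layer $j$* consists of the items in $(h_j,2h_j]$. W.o.p. it has $n_j=(1+o(1))Nh_j/\beta$ items, uniformly in $j$. Select four disjoint samples of $m_j=\lfloor n_j/4\rfloor$ items from it, by order of appearance. W.o.p., in every layer, the last three samples satisfy Lemma 3.2 after rescaling.

To *close* a container of free capacity at least $3.5h_j$ with layer $j$, add items of the first sample until the free capacity lies in $[3.5h_j,5.5h_j]$. Then add a triple given by Lemma 3.2. This leaves waste at most $2h_jm_j^{-3/2}$. Layer $j$ can close up to $\kappa m_j/3$ containers, provided that its first sample lasts.

Close all the present containers with layer $1$. This is possible because $3.5h_1\le1-b$, each container needs at most $4/t_0$ items of the first sample, and $m_1\ge Nt_0/10$. The waste is $O(N^{-1/2})$.

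**Small items.** For $j=1,\dots,j_0$, put the unused items of layer $j$, one at a time, into a current bin. Whenever its free capacity is below $4h_j$ before an insertion, set it aside and start a new current bin. The current bin is carried from one layer to the next.

Every bin set aside at stage $j$ has free capacity in $[2h_j,4h_j)=[4h_{j+1},8h_{j+1})$. The number of such bins is at most $1+4h_jn_j=O(Nh_j^2)$.

If $j<j_0$, close these bins with layer $j+1$ before starting the next stage. Each needs at most three items of the first sample, and their number is at most $1+\kappa n_j/50\le\kappa m_{j+1}/3$. The total waste in all these bins is
$$\sum_{j<j_0}O\big(Nh_j^2\cdot h_j(Nh_j)^{-3/2}\big)=O\Big(N^{-1/2}\sum_jh_j^{3/2}\Big)=O(N^{-1/2}).$$

At stage $j_0$, only $O(1)$ bins are set aside, each with waste $O(N^{-1/2})$. W.o.p. the items of size at most $h_{j_0}$ have total size $O(1)$. Pack them by Next-Fit, starting with the current bin. This closes $O(1)$ bins, each with waste below $h_{j_0}<2N^{-1/2}$. The content of the last bin is the remainder. □

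## 4. An algorithm for $b<1$

We now sort the arcs of $P$ into classes by the numbers $\theta_i$ of Lemma 2.1. Each class is close to an independent sample, and is packed into slots whose sizes are powers of two. Such slots, taken in non-increasing order, fill unit bins exactly, except for the last bin.

Let $q=\lceil8/\gamma\rceil$. For $\beta\in\{2^{-j/q}:j\ge1\}$, *class $\beta$* consists of the items with $\beta\le\theta_i<2^{1/q}\beta$. Let $N_\beta$ be their number. An item of the class is *regular* if $x_i\le\beta$.

The *slot size* $\sigma_\beta$ is $1$ if $\beta>t/2$. Otherwise it is the power of two with $\beta/\sigma_\beta\in(t/2,t]$. Thus $\sigma_\beta$ is non-decreasing in $\beta$, and $\sigma_\beta\le\min\{1,2\beta/t\}$. In particular, $\sum_\beta\sigma_\beta=O(1)$.

To *process* a class, put each irregular item into its own slot. The item has size at most $b\sigma_\beta$, and we regard the rest of the slot as a container. Then apply Lemma 3.5 to the regular items, with all sizes divided by $\sigma_\beta$.

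For a sufficiently large constant $C$, call the class *good* if the following hold.

(a) Processing succeeds with any list of at most $\gamma N_\beta/4$ further containers with capacities in $[(1-b)\sigma_\beta,2\sigma_\beta]$. The remainder has size at most $\sigma_\beta$. The waste is at most $C\sigma_\beta$, and at most $C\sigma_\beta N_\beta^{-1/2}$ if $b<2/3$.

(b) At least $N_\beta/4$ items of the class exceed $\beta/2$.

**Lemma 4.1.** *There are numbers $p_N=O(N^{-3})$, depending only on $b$, such that for every adapted sample with all $\theta_i\le b$, every $\beta$ and every $N\ge1$,*
$$\Pr(N_\beta=N\text{ and class }\beta\text{ is not good})\le p_N.$$

*Proof.* Given the past, an item of class $\beta$ is irregular with probability at most $1-2^{-1/q}\le1/q$. By Azuma's inequality, w.o.p. at most $2N/q\le\gamma N/4$ of the first $N$ items of the class are irregular. If this holds and $N_\beta=N$, the number $R$ of regular items lies in $[3N/4,N]$. The total number of containers is then at most $\gamma N/2\le\gamma R$.

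Given the past and its regularity, a regular item is uniform on $(0,\beta]$. So the regular items of the class, followed by fresh uniform variables, form an independent uniform sequence. W.o.p., for every $R\in[3N/4,N]$, its first $R$ terms satisfy Lemma 3.5, and at least $R/3$ of them exceed $\beta/2$. The estimates are uniform in $\beta$, because $\beta/\sigma_\beta$ takes only finitely many values. □

Call class $\beta$ *heavy* if $N_\beta\ge(\ell/\beta)^{0.9}$, and *light* otherwise. Consider those $\beta$ for which the classes $\beta'\le\beta$ have total size at least $\ell/2$. Among them, let $\beta_*$ maximize $N_\beta\beta^{0.9}$, and put $\sigma_*=\sigma_{\beta_*}$.

**Algorithm 1.**

**Input:** The graph $D$, the vertices $u,v$, the numbers $c_a\le b$, and the lengths.

**Output:** The shortest path $P$ and a packing of its arcs.

**Step 1.** Compute $P$, the numbers $\theta_i$, and the classes.

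**Step 2.** Process each nonempty class, and put its remainder into one more slot. If the processing fails, give each item of that class its own slot. Pack the slots in non-increasing order. If $b\ge2/3$, output this packing and stop.

**Step 3.** Start a second packing. Process all heavy classes except $\beta_*$. Put their remainders and all items of light classes into unit bins by Next-Fit, loading each bin to at most $b$. Let $z$ be the number of these bins.

**Step 4.** Divide the free space of each of these $z$ bins into one container with capacity in $[(1-b)\sigma_*,2\sigma_*]$ and zero or more holes of size $\sigma_*$. Process class $\beta_*$ with these $z$ further containers.

**Step 5.** Fill the holes with slots of size at most $\sigma_*$, in non-increasing order. Pack all other slots into new bins, in non-increasing order. Add the remainder of class $\beta_*$ to the last bin if it fits, and to a new bin otherwise.

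**Step 6.** Output the better packing, ignoring the second if its construction failed.

**Theorem 4.2.** *For every fixed $b<1$, Algorithm 1 satisfies $\mathbb E[\mathcal A-\ell]=O(1)$ on all graphs. More generally, Step 2 packs every adapted sample with all $\theta_i\le b$ with expected waste $O(1)$.*

*Proof.* In Step 2, a good class wastes at most $(C+1)\sigma_\beta$ in its slots. Any class wastes at most $N_\beta\sigma_\beta$, since only nonempty slots are used. Packing the slots wastes less than one further unit. By Lemma 4.1, the expected waste is at most
$$1+\sum_\beta\sigma_\beta\Big(C+1+\sum_NNp_N\Big)=O(1).$$
The statement for graphs follows from Lemma 2.1. □

**Theorem 4.3.** *For every fixed $b<2/3$, every graph and every $s\ge1$, Algorithm 1 satisfies*
$$\Pr(\ell\ge s\text{ and }\mathcal A>\lceil\ell\rceil)=O(s^{-1/3}).$$

*Proof.* We may assume that $s$ is large. By Lemma 4.1, the probability that $\ell\ge s$ and some heavy class is not good is at most
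$$\sum_\beta\ \sum_{N\ge(s/\beta)^{0.9}}p_N=O(1/s).$$
Suppose from now on that $\ell\ge s$ and all heavy classes are good.

We first show that Steps 3–5 succeed. Items of class $\beta$ are smaller than $2\beta$, and the candidates for $\beta_*$ have total size at least $\ell/2$. Hence
$$\frac\ell2\le2N_{\beta_*}\beta_*^{0.9}\sum_\beta\beta^{0.1}.$$
The sum is $O(1)$, so $\beta_*$ is heavy and $N_{\beta_*}=\Omega(\ell)$.

The light classes have total size at most $\sum_\beta2\beta(\ell/\beta)^{0.9}=O(\ell^{0.9})$, and the remainders have total size $O(1)$. Thus $z=O(\ell^{0.9})$, which is at most $\gamma N_{\beta_*}/4$. Each of the $z$ bins has free space at least $1-b$, so the division in Step 4 is possible. By (a), class $\beta_*$ is processed successfully.

The items of classes $\beta\le\beta_*$ that are not in slots have total size at most $z+1$. So the slots of size at most $\sigma_*$ have total size at least $\ell/2-z-1\ge z$. Their sizes are powers of two, and therefore they fill all holes exactly.

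The remaining slots fill their bins exactly, except for the last bin. Consequently, the second packing uses $\lceil\ell+w\rceil$ bins, where $w$ is the waste inside the slots and containers.

It remains to bound $w$. Let $\bar\beta$ be the largest heavy class. By (a),
$$w=O\Big(\sum_{\beta\le\bar\beta}\beta(\beta/\ell)^{0.45}\Big)=O\big(\bar\beta(\bar\beta/\ell)^{0.45}\big).$$
By (b),
$$\frac Q\ell\ge\frac{N_{\bar\beta}\,\bar\beta^2}{16\,\ell}\ge\frac{\bar\beta}{16}(\bar\beta/\ell)^{0.1}.$$
Since $\bar\beta/\ell\le1/s$, we obtain $w=O(s^{-1/3})\,Q/\ell$. Finally, $\lceil\ell+w\rceil>\lceil\ell\rceil$ implies $\operatorname{dist}(\ell,\mathbb Z)\le w$. By Lemma 2.2, this has probability $O(s^{-1/3})$. □

## 5. An algorithm for $b=1$

Call item $i$ *central* if $\theta_i>3/4$ and $x_i>1-\theta_i$. Write a central item as $x_i=\frac12+\xi_ir_i$, with $\xi_i=\pm1$ and $r_i\ge0$. Number the central items in order. For $j\ge0$, let *block $j$* consist of those with numbers in $[2^j,2^{j+1})$.

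For a block and an interval $I\subseteq[0,\frac12]$, let $W(I)$ be the sum of $\xi_i$ over the items of the block with $r_i\in I$. Let $\Delta$ be the maximum of $|W(I)|$ over all initial intervals $I$ of $[0,\frac12]$.

**Algorithm 2.**

**Input and output:** As in Algorithm 1, with $b=1$.

**Step 1.** Compute $P$ and the numbers $\theta_i$.

**Step 2.** For each non-central item with $\theta_i>3/4$, replace $\theta_i$ by $1-\theta_i$. Pack all non-central items by Step 2 of Algorithm 1, with $b=3/4$.

**Step 3.** In each block, sort the items of each sign by increasing $r_i$. Pack the $k$-th positive item with the $(k+\Delta)$-th negative item whenever both exist. Give every other item its own bin.

**Theorem 5.1.** *On every graph, Algorithm 2 satisfies $\mathbb E[\mathcal A-\ell]=O(1+\sqrt{\mathbb E\ell})$.*

*Proof.* Condition as in Lemma 2.1. Refine the filtration so that it reveals whether an item is central before revealing its size. The non-central items then form an adapted sample with bounds at most $3/4$. By Theorem 4.2, their expected waste is $O(1)$. For a central item, given the past, $\xi_i$ is a fair sign independent of $r_i$, and $r_i$ has density at most $4$.

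Consider a block of $m'$ items. If its $k$-th positive item is $\frac12+r$, at most $k-1+\Delta$ negative items have $r_i<r$. So each pair formed in Step 3 fits into a bin. At most $3\Delta$ items are unpaired. Also,
$$\Big|\sum_i\xi_ir_i\Big|=\Big|\int_0^{1/2}W\big((r,\tfrac12]\big)\,dr\Big|\le\Delta .$$
The block therefore uses at most $(m'+3\Delta)/2$ bins and has total size at least $m'/2-\Delta$. Its waste is at most $5\Delta/2$.

Let $m=2^j$, and condition on block $j$ being nonempty. This event is decided before any size in the block is revealed. Then $W(I)$ is the final value of a martingale with at most $m$ steps in $\{0,\pm1\}$, each nonzero with conditional probability at most $4|I|$. The Burkholder–Rosenthal inequality gives
$$\mathbb E\,W(I)^4=O(m^2|I|^2+m|I|).$$
For $0\le d\le j$, divide $[0,\frac12]$ into $2^d$ equal intervals. The maximum of $|W(I)|$ over these intervals has expectation
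$$O\big((2^d\cdot m^24^{-d})^{1/4}\big)=O(2^{-d/4}\sqrt m).$$
At depth $j$, the number of $r_i$ in each interval has a bounded fourth moment. The largest of these numbers thus has expectation $O(m^{1/4})$. Every initial interval is a union of at most one interval of each depth and a part of one interval of depth $j$. Hence $\mathbb E\Delta=O(\sqrt m)$.

Let $\nu$ be the number of central items. The expected waste of Step 3 is
$$O\Big(\sum_j2^{j/2}\Pr(\nu\ge2^j)\Big)=O(\mathbb E\sqrt\nu).$$
This bound remains valid without the conditioning of Lemma 2.1. Each central item has conditional mean $\frac12$, so $\mathbb E\nu\le2\mathbb E\ell$. Jensen's inequality completes the proof. □

## 6. Lower bounds for the shortest path

We now show that for $b>2/3$, a slightly longer path can need fewer bins. The graph $D_n$ consists of a $u$–$v$ path of $n$ *main* arcs with $c_a=b$, and a *detour* in parallel with each main arc. A detour is a path of $n^3$ arcs with $c_a=2(b+1/n)/n^3$. We take $L$ so large that all paths are feasible.

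**Theorem 6.1.** *Fix $b\in(2/3,1]$. On $D_n$, we have $\ell=\Theta(n)$ with probability $1-o(1)$. There is $c>0$ such that, for all large $n$, with probability at least $c$,*
$$\mathrm{BP}(P)\ge\mathrm{OPT}+1\quad\text{if }b<1,\qquad\qquad \mathrm{BP}(P)\ge\mathrm{OPT}+c\sqrt n\quad\text{if }b=1.$$

*Proof.* Unless stated otherwise, the assertions below hold with probability $1-o(1)$. By Hoeffding's inequality, all detours have length in $(b,b+2/n)$. So $P$ consists of the main arcs, and $\ell=(b/2+o(1))n$.

Put $\delta=n^{-0.6}$ if $b<1$, and $\delta=n^{-0.4}$ if $b=1$. Replace each main arc longer than $b-\delta$ by its detour. This affects $\Theta(n\delta)$ arcs, and the new path has length $\ell'=\ell+O(n\delta^2)$.

Given which main arcs are kept, their lengths are independent and uniform on $(0,b-\delta]$. By Theorem 4.2 or 5.1 and Markov's inequality, they can be packed with waste $o(n\delta)$. The chosen detours have total length $\Theta(n\delta)$, so this packing uses at most $\ell'$ bins.

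Add the detour arcs by First-Fit. If a new bin is opened, all bins but the last are filled beyond $1-4/n^3$. Therefore
$$\mathrm{OPT}\le\Big\lceil\frac{\ell'}{1-4/n^3}\Big\rceil\le\lceil\ell+O(n\delta^2)\rceil.\tag{1}$$

**Case 1.** $b<1$.

Let $\alpha=\frac12(\frac b2-\frac13)>0$. Every packing of $P$ has at least $(\frac13+\alpha)n$ nonempty bins, and at most $n/3$ of them hold three or more arcs. So at least $\alpha n$ bins hold one or two arcs.

For large $n$, no single arc has length in $[1-\frac{\alpha}{2n},1]$. The number of pairs of main arcs with total length in this interval has mean at most $\binom n2\frac{\alpha}{2nb}\le\frac{3\alpha n}8$ and variance $O(n)$. By Chebyshev's inequality, it is at most $\alpha n/2$. Hence at least $\alpha n/2$ bins waste at least $\frac\alpha{2n}$ each, and
$$\mathrm{BP}(P)\ge\ell+\alpha^2/4.$$

The total length of the main arcs, taken modulo $1$, converges in law to the uniform distribution, since all its nontrivial Fourier coefficients tend to zero. So, with probability $\alpha^2/8-o(1)$,
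$$\alpha^2/8<\lceil\ell\rceil-\ell<\alpha^2/4.$$
As $n\delta^2=n^{-0.2}$, inequality (1) then gives $\mathrm{OPT}=\lceil\ell\rceil<\mathrm{BP}(P)$.

**Case 2.** $b=1$.

Arcs longer than $\frac12$ need separate bins. Thus $\mathrm{BP}(P)-\ell$ is at least the sum of $\mathbf 1[l(a)>\frac12]-l(a)$ over the main arcs. These terms are independent, with mean zero and variance $1/12$. By the central limit theorem, their sum exceeds $\sqrt n$ with probability bounded away from zero. By (1), $\mathrm{OPT}\le\ell+O(n^{0.2})$, and the claim follows. □

## 7. Conclusion

For independent lengths uniform on intervals $(0,c_a]\subseteq(0,b]$, the value $b=2/3$ is the threshold for the optimality of long shortest paths in the IPBP problem. Below it, the problem is solved exactly in randomized polynomial time on every graph, with probability tending to one as $\ell$ grows.

The upper bounds extend in two directions. First, every non-increasing density on $(0,b]$ is a mixture of uniform densities on intervals $(0,c]$, by Khinchine's theorem. Conditioning on the mixing variables shows that Theorems 4.2, 4.3 and 5.1 hold for $\mathrm{BP}(P)$ whenever the lengths are independent with such densities. Second, Lemma 2.1 holds, with the same proof, for the shortest member of any fixed family of arc sets. The three bounds therefore also apply to minimum spanning trees, minimum perfect matchings and shortest systems of arc-disjoint $u$–$v$ paths.

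We have not decided whether exact optimality holds at $b=2/3$ itself, where our guarantee is the constant expected error of Theorem 4.2. It is also open whether graphs with many short detours, such as grids, give constant waste when all lengths are uniform on $(0,1]$.
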